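\documentclass[11pt]{amsart}
\usepackage{mathtools,amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\RT}{\mathbb R^{d+1}_{0,T}}
\newcommand{\E}{\mathsf E}
\renewcommand{\P}{\mathsf P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\ud}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
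\numberwithin{equation}{section}

\title[Games with singular controls on both sides]{Smooth fit and saddle points in zero-sum games\\ with constrained singular controls on both sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a finite-horizon zero-sum game in which both players exert singular controls on a $d$-dimensional diffusion, each within a prescribed convex set of directions, and the maximiser may also stop. The data are smooth and bounded, the noise is uniformly elliptic, the payoffs vanish at infinity and the stopping payoff obeys both gradient constraints. We assume that efficient moves of the two players cannot cancel, and that one player satisfies a structural condition on the covariance, which is void for additive noise. Without any convexity of the payoffs, we prove that the value has a bounded time derivative and a bounded Hessian, and that it is the only bounded strong solution of the associated variational inequality. We then construct a saddle point in reflecting strategies, with the state equation solved in the weak sense. Both results rest on an a priori bound for the total effort of the two players, which comes from a virial identity.
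\end{abstract}

\maketitle

\section{Introduction}

A zero-sum game with singular controls on both sides runs as follows. Two players watch a diffusion $X$ in $\R^d$ until a horizon $T$. Each may displace it along a given set of directions, continuously or by jumps, and pays the opponent in proportion to the effort spent. The maximiser also chooses when the game ends, and collects a running and a terminal payoff. One expects each player to stay idle until the slope of the value reaches the price of effort, and then to reflect the state. To justify this picture one needs smooth fit across the free boundaries. One must also show that the two reflections do not drive each other to infinite effort.

Bovo, De Angelis and Palczewski \cite{BDP} consider the game in which the maximiser can only stop and the minimiser acts on $d_0<d$ coordinates. They obtain the value and an optimal stopping rule by approximation with the games of Bovo, De Angelis and Issoglio \cite{BDI}, where all directions are available and the value lies in $W^{1,2,q}_{\ell oc}$ for $q<\infty$ (see \cite{BDP2} for degenerate noise). The Sobolev estimates do not survive that approximation, and the existence of an optimal control is left open. Saddle points in this line of work are known for one-dimensional dynamics \cite{HSZ,BD}.

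The splitting of coordinates in \cite{BDP} suggests a harder game, in which the remaining coordinates are handed to the maximiser. In this paper we settle both questions, regularity and equilibrium, for that game and more generally for two convex sets of directions. We work with smooth bounded data, uniformly elliptic noise and payoffs vanishing at infinity, and the stopping payoff obeys the gradient constraints. There are two structural hypotheses. The first says that efficient moves of the players cannot cancel; it always holds if they act on different coordinates. The second restricts how \emph{one} of the players affects the covariance; it holds for additive noise and under the condition on the diffusion coefficient used in \cite{BDP}.

Under these hypotheses the value belongs to $W^{1,2,\infty}$ and is the unique bounded strong solution of a variational inequality with an obstacle and two opposing gradient constraints (Theorem \ref{thm:reg}). Second derivatives jump already in optimal stopping, so this regularity is optimal. Moreover, reflection is an optimal strategy for each player, and the two reflections can be played against each other with finite expected effort (Theorem \ref{thm:saddle}). The reflected dynamics are constructed on an extension of the probability space.

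The proof starts from a penalised equation. Along the equilibrium path of the penalised game, the gradient $\nabla u(s,X_s)$ has dynamics in which the controls do not appear. For a suitable vector field $Z$, the efforts of \emph{both} players therefore increase the quantity $\la X_s,Z(s,\nabla u(s,X_s))\ra$. As in the virial theorem of mechanics, this bounds their sum. The effort bound then controls the Riccati terms in the equation for the Hessian. Integrating differentiated equations against the linearised dynamics is the nonlinear adjoint method of Evans \cite{E10}, which Cagnetti, Gomes and Tran \cite{CGT} applied to penalised obstacle problems. We use it in probabilistic form. The new steps are the effort bound and the passage from it to a pointwise bound on the Hessian.

For a single controller, second derivative bounds go back to Evans \cite{E79} and Wiegner \cite{Wi}. See Soner and Shreve \cite{SS} for one controlled coordinate, and Chen and Qian \cite{CQ} for recent results on concave value functions. These works use the convexity of the equation, or convexity or concavity of its solution. Neither is available here. For general non-convex equations, bounded second derivatives can fail even under uniform ellipticity \cite{NV}. A different non-convex gradient constraint is studied in \cite{CP}.

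Zero-sum games with interventions on both sides have been studied mainly with fixed costs. Cosso \cite{Co} obtains a viscosity characterisation of the value when one player's cone of directions contains the other's and the costs satisfy a domination condition. For nonzero-sum games of singular control, reflecting equilibria have been built in dimension one \cite{DF} and in models with special structure \cite{GTX}, and open-loop equilibria in linear-quadratic models \cite{Di}. Our compactness argument is related to those used for one controller in \cite{HS,BR}.

The paper is organised as follows. Section \ref{sec:setting} contains the model, the main theorems and the penalisation. In Section \ref{sec:approx} we bound the effort and the Hessian. In Section \ref{sec:conv} we pass to the limit and construct the saddle point. Two technical lemmas are proved in the appendices.

\section{Setting and main results}\label{sec:setting}

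A \emph{basis} is a filtered probability space $(\Omega,\cF,\mathbb F,\P)$ satisfying the usual conditions, with a $d'$-dimensional $\mathbb F$-Brownian motion $W$. Fix a basis and $T\in(0,\infty)$, and write $\RT=[0,T]\times\R^d$. Player 1 minimises and Player 2 maximises. The displacements that Player $i$ can buy with one unit of effort form a compact convex set $U_i\subset\R^d$ containing the origin. The unit ball of a subspace describes reversible control of some coordinates, and a segment $[0,e]$ describes irreversible control.

The class $\cA^i_t$ of controls of Player $i$ consists of pairs $(n^i,\nu^i)$ of processes on $[t,T]$. Here $n^i$ is progressively measurable with values in $U_i$, and $\nu^i$ is adapted, non-decreasing and right-continuous, with $\nu^i_{t-}=0$ and $\E[\nu^i_T]<\infty$. A \emph{play} from $(t,x)$ consists of a control for each player and a stopping time $\tau\in[t,T]$. Its state process solves
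\begin{equation}\label{eq:X}
X_s=x+\int_t^sb(X_r)\ud r+\int_t^s\kappa(X_r)\ud W_r+\sum_{i=1}^2\int_{[t,s]}n^i_r\,\ud\nu^i_r,\qquad X_{t-}=x,
\end{equation}
and its expected payoff is
\begin{equation}\label{eq:J}
\cJ_{t,x}=\E\Big[g(\tau,X_\tau)+\int_t^\tau h(s,X_s)\ud s+\int_{[t,\tau]}f_1(s)\ud\nu^1_s-\int_{[t,\tau]}f_2(s)\ud\nu^2_s\Big].
\end{equation}
A discount factor can be absorbed into $f_1,f_2,g,h$.

A \emph{feedback} for Player $i$ is a bounded continuous map $\alpha^i=(\mathbf n,\lambda):\RT\to U_i\times[0,\infty)$ that is Lipschitz in $x$, uniformly in $t$. It prescribes $n^i_s=\mathbf n(s,X_s)$ and $\ud\nu^i_s=\lambda(s,X_s)\ud s$, and we call $\lambda$ its speed. Player 2 combines a feedback with a closed set $S\supseteq\{T\}\times\R^d$ and stops at the first entry of $(s,X_s)$ into $S$. The upper and lower values are the amounts that such strategies guarantee against all singular controls of the opponent:
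\[
\overline v(t,x)\coloneqq\inf_{\alpha^1}\ \sup_{(n^2,\nu^2)\in\cA^2_t,\ \tau}\cJ_{t,x},
\qquad
\underline v(t,x)\coloneqq\sup_{(\alpha^2,S)}\ \inf_{(n^1,\nu^1)\in\cA^1_t}\cJ_{t,x}.
\]
Two feedbacks played against each other generate admissible controls. By pathwise uniqueness in \eqref{eq:X}, this gives $\underline v\le\overline v$. If equality holds, the common function $v$ is the \emph{value}.

Let $a=\kappa\kappa^\top$, let $\partial_n$ be the derivative along a vector $n$, and set
\[
\cL\varphi=\tfrac12\tr(aD^2\varphi)+\la b,\nabla\varphi\ra,\qquad
\cH\varphi=\partial_t\varphi+\cL\varphi+h,\qquad
N_i(p)=\max_{n\in U_i}(-1)^i\la p,n\ra .
\]
Thus $N_i(p)$ is the best gain of Player $i$ per unit of effort when the value has gradient $p$. We write $C^\infty_b$ for the smooth functions that are bounded together with each of their derivatives.

\begin{assumption}[Controlled SDE]\label{ass:sde}
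The coefficients satisfy:
\begin{itemize}
\item[(i)] $b,\kappa\in C^\infty_b$ and $a\ge\theta I$ for some $\theta>0$;
\item[(ii)] at least one player is \emph{neutral}. Player $i$ is neutral if either
\begin{itemize}
\item[(a)] $\partial_na=0$ for all $n\in U_i$, or
\item[(b)] $U_i$ is the unit ball of a subspace, with orthogonal projection $\Pi$, and\\ $(I-\Pi)(\partial_na)(I-\Pi)=0$ for all $n\in U_i$.
\end{itemize}
\end{itemize}
\end{assumption}

\begin{assumption}[Payoffs]\label{ass:pay}
The prices $f_1,f_2\in C^\infty([0,T])$ are strictly positive. The functions $g,h\in C^\infty_b(\RT)$ tend to zero as $|x|\to\infty$, uniformly in $t$. Moreover, $N_i(\nabla g)\le f_i$ for $i=1,2$.
\end{assumption}

\begin{assumption}[No stalemate]\label{ass:ns}
There are no $t\in[0,T]$, $p\in\R^d$, $n_1\in U_1$ and $n_2\in U_2$ such that
\[
(-1)^i\la p,n_i\ra=N_i(p)=f_i(t)\ \text{ for }i=1,2,\qquad\text{and}\qquad \frac{n_1}{f_1(t)}+\frac{n_2}{f_2(t)}=0 .
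\]
\end{assumption}

Assumption \ref{ass:ns} holds for all prices if the linear spans of $U_1$ and $U_2$ meet only at the origin. It also holds for the unit balls of any two subspaces if $f_1(t)\ne f_2(t)$ for all $t$, because then $|n_1|=|n_2|=1$.

Assumption \ref{ass:sde}(ii) holds if $\kappa$ is constant. It also holds if the $k$-th row of $\kappa$ depends only on $x_k$ for each $k$, as in \cite{BDP}, and one of the sets $U_i$ is the unit ball of a coordinate subspace. It places no restriction on the other player.

A \emph{strong solution} is a bounded continuous function $w$ on $\RT$ that belongs to $W^{1,2,q}_{\ell oc}$ for some $q>d+2$ and satisfies $w(T,\cdot)=g(T,\cdot)$ and
\begin{equation}\label{eq:VI}
\begin{cases}
w\ge g,\qquad N_1(\nabla w)\le f_1,\qquad N_2(\nabla w)\le f_2,\\
\cH w\le0\quad\text{a.e.\ on }\{N_1(\nabla w)<f_1\},\\
\cH w\ge0\quad\text{a.e.\ on }\{N_2(\nabla w)<f_2\}\cap\{w>g\}.
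\end{cases}
\end{equation}
Its gradient is continuous by Sobolev embedding.

\begin{theorem}\label{thm:reg}
Under Assumptions \ref{ass:sde}--\ref{ass:ns} the game has a value $v$, which does not depend on the basis, and:
\begin{itemize}
\item[(i)] $v\in W^{1,2,\infty}(\RT)$, that is, $v$, $\partial_tv$, $\nabla v$ and $D^2v$ are bounded;
\item[(ii)] $v$ is the unique strong solution of \eqref{eq:VI};
\item[(iii)] there is $C>0$ such that, for all small $\eps>0$, each player has a feedback strategy of speed at most $C/\eps$ that guarantees $v$ up to $C\eps$ from every initial point.
\end{itemize}
\end{theorem}

The regularity of $v$ allows us to describe exactly optimal strategies. Let $\nu^{i,c}$ be the continuous part of $\nu^i$. For a function $\varphi$ set
\[
\Delta^\varphi_s\coloneqq\varphi(s,X_s)-\varphi(s,X_{s-})+f_1(s)\Delta\nu^1_s-f_2(s)\Delta\nu^2_s .
\]

\begin{definition}\label{def:refl}
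Player $i$ \emph{reflects} in a play if, almost surely,
\begin{itemize}
\item[(R1)] $(-1)^i\la\nabla v(s,X_s),n^i_s\ra=f_i(s)$ for $\ud\nu^{i,c}$-a.e.\ $s\in[t,\tau]$;
\item[(R2)] $(-1)^i\,\cH v(s,X_s)\ge0$ for Lebesgue-a.e.\ $s\in[t,\tau]$;
\item[(R3)] $(-1)^i\Delta^v_s\ge0$ for all $s\in[t,\tau]$.
\end{itemize}
For $i=2$ we also require $\tau=\tau_*\coloneqq\inf\{s\ge t: v(s,X_s)=g(s,X_s)\}$.
\end{definition}

This is a Skorokhod problem that needs no regularity of the free boundary. By (R1), the player pushes only on $\{N_i(\nabla v)=f_i\}$ and only in a most efficient direction. By (R2), the state spends no time where waiting would hurt that player. This condition does not depend on the version of $\cH v$, by Lemma \ref{lem:occ}. When the opponent does not jump at the same time, (R3) forces jumps to follow segments along which the gradient constraint is tight.

An \emph{extension} of a basis is a basis on a product $\Omega\times\cX$ whose first marginal is $\P$, whose filtration contains $\mathbb F$, and in which all $\mathbb F$-martingales remain martingales. The last condition prevents a response from anticipating the noise or the opponent's control.

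\begin{theorem}\label{thm:saddle}
Let Assumptions \ref{ass:sde}--\ref{ass:ns} hold and fix $(t,x)\in\RT$. The reflecting strategies form a saddle point, in the following sense.
\begin{itemize}
\item[(i)] On any basis, $\cJ_{t,x}\le v(t,x)$ in every play in which Player 1 reflects, and $\cJ_{t,x}\ge v(t,x)$ in every play in which Player 2 reflects.
\item[(ii)] Given any control of the opponent of Player $i$, and any stopping time if $i=1$, there is a play on an extension of the basis that uses them and in which Player $i$ reflects.
\item[(iii)] There is a play on an extension of the basis in which both players reflect. It satisfies $\cJ_{t,x}=v(t,x)$ and $\E[\nu^1_T+\nu^2_T]\le C$, with $C$ independent of $(t,x)$.
\end{itemize}
\end{theorem}

\begin{remark}
We do not claim that the reflected dynamics are unique or adapted to the Brownian filtration. The guarantees in (i) apply to every solution. We do not know whether Assumption \ref{ass:sde}(ii) can be removed.
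\end{remark}

\begin{remark}
For $U_2=\{0\}$ we recover the stopper vs.\ singular-controller game, and Assumptions \ref{ass:sde}(ii) and \ref{ass:ns} are void. For our class of data, the theorems then give the Sobolev regularity and the optimal control missing in \cite{BDP}, the latter in the weak sense. For prices depending only on time, they also give the uniqueness asked for in \cite[Rem.\ 3.5]{BDI}. Those papers allow unbounded and less regular data, which we do not treat.
\end{remark}

\begin{remark}\label{rem:ex}
Neither Assumption \ref{ass:ns} nor the decay of $h$ can simply be dropped. Let $d=1$, $U_1=U_2=[-1,1]$, $f_1=f_2=1$, $b=g=0$ and $\kappa=\sigma>0$. Take $0\le h\in C_c^\infty(\R)$ with $h(0)=0$ and $h(1)=3/T$. Each player can undo any feedback of the other at no net cost, and Player 2 may first jump from $0$ to $1$. Hence, for small $\sigma$,
\[
\underline v(0,0)\le\E\int_0^Th(\sigma W_s)\ud s<\E\int_0^Th(1+\sigma W_s)\ud s-1\le\overline v(0,0).
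\]
The same argument applies to $X^1+X^2$ when $d=2$, $\kappa=\sigma I$, $U_i=[-e_i,e_i]$ and the running payoff is $h(x_1+x_2)$. In that game every assumption holds except the decay.
\end{remark}

\subsection{Approximation procedure}\label{sec:pen}
Let $f_*=\min_{i,t}f_i(t)$. A parameter $\gamma$ with $|\gamma|\le f_*/2$ tilts the prices in favour of one player:
\[
f_1^\gamma=f_1+\gamma,\qquad f_2^\gamma=f_2-\gamma,\qquad g^\gamma=(1-|\gamma|/f_*)\,g .
\]
Then $N_i(\nabla g^\gamma)\le f_i-|\gamma|\le f_i^\gamma$.

For $\eps\in(0,1]$ choose smooth convex functions $N_i^\eps$, with bounded derivatives of every positive order, such that
\[
N_i-\eps\le N_i^\eps\le N_i,\qquad |D^2N_i^\eps|\le C/\eps .
\]
If $U_i$ is the unit ball of a subspace, take $N_i^\eps(p)=(|\Pi p|^2+\eps^2)^{1/2}-\eps$. Otherwise, convolve $N_i$ with an even mollifier whose radius is a small multiple of $\eps$, and subtract $\eps$. We have
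\begin{equation}\label{eq:Neps}
(-1)^i\nabla N_i^\eps(p)\in U_i,\qquad \la\nabla N_i^\eps(p),p\ra\ge N_i^\eps(p).
\end{equation}
For the first claim, let $r\to\infty$ in $N_i^\eps(p)+r\la\nabla N_i^\eps(p),p'\ra\le N_i(p)+rN_i(p')$, and note that $N_i$ is the support function of $(-1)^iU_i$. The second follows from convexity and $N_i^\eps(0)\le0$.

Let $\psi(y)=(y^+)^4$ and define the penalties
\[
\beta(y)=\psi(y/\eps^3),\qquad \Psi_i(t,p)=\psi\big((N_i^\eps(p)-f_i^\gamma(t))/\eps\big).
\]
Each $\Psi_i$ is convex in $p$ and vanishes at $p=\nabla g^\gamma(t,x)$. Fix $c_0>0$ such that $N_i(p)\le f_*/2$ for $|p|\le c_0$ and $i=1,2$. For such $p$, both $\Psi_i$ and $\nabla_p\Psi_i$ vanish. The function $u=u^{\eps,\gamma}$ will be the solution of
\begin{equation}\label{eq:pen}
\cH u+\beta(g^\gamma-u)-\Psi_1(t,\nabla u)+\Psi_2(t,\nabla u)=0,\qquad u(T,\cdot)=g^\gamma(T,\cdot).
\end{equation}

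\subsection{Challenges with two controllers}
With one controller, the cost of effort enters the payoff with a fixed sign, so comparison with the null control bounds the expected effort \cite[Lem.\ 3.1]{BDP}. In \eqref{eq:J} only the difference of the two costs appears, and both could diverge while the payoff stays bounded. In the same way, \eqref{eq:pen} only sees the difference of the two penalties. Remark \ref{rem:ex} shows that this obstruction is real, and that an argument against it must use the behaviour of the data at infinity.

The Hamiltonian $\Psi_2-\Psi_1$ is also neither convex nor concave. Differentiating \eqref{eq:pen} twice produces large quadratic terms of both signs, so the maximum principle gives neither semiconcavity nor semiconvexity. We will show that the terms of one sign are integrable along the equilibrium path, uniformly in $\eps$.

\subsection{Notation}
We write $|\cdot|$ for Euclidean norms of vectors and matrices, $\|\cdot\|$ for the supremum norm, $B_r$ for the open ball of radius $r$ centred at the origin, and $\la x\ra=(1+|x|^2)^{1/2}$. A function is \emph{regular} if it is bounded and uniformly H\"older continuous on $\RT$, together with $\partial_t$, $\nabla$ and $D^2$ of it. Constants $C$ may change from line to line. They, and the constants implicit in $O(\cdot)$, do not depend on $\eps$, $\gamma$ or $(t,x)$. Assumptions \ref{ass:sde}--\ref{ass:ns} are in force from now on.

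\section{Properties of the approximating problems and a priori estimates}\label{sec:approx}

Let $u$ solve \eqref{eq:pen}, with $u$, $\partial_tu$, $\nabla u$ and $\Gamma\coloneqq D^2u$ regular. For $i=1,2$ define
\begin{gather*}
y_i=\eps^{-1}\big(N_i^\eps(\nabla u)-f_i^\gamma\big)^+,\qquad \psi_i=y_i^4,\qquad\lambda_i=4y_i^3/\eps,\qquad n_i=(-1)^i\nabla N_i^\eps(\nabla u),\\
\psi_0=\beta(g^\gamma-u),\qquad\lambda_0=\beta'(g^\gamma-u).
\end{gather*}
Then $\nabla_p\Psi_i(t,\nabla u)=(-1)^i\lambda_in_i$. By \eqref{eq:Neps}, the pair $(n_i,\lambda_i)$ is a feedback for Player $i$, and
\begin{equation}\label{eq:eff}
(-1)^i\la\nabla u,n_i\ra\ge f_i^\gamma+\eps y_i\qquad\text{on }\{\lambda_i>0\}.
\end{equation}
The linearisation of \eqref{eq:pen} at $u$ is the operator
\[
\cG=\partial_t+\cL+\la\lambda_1n_1+\lambda_2n_2,\nabla\,\cdot\,\ra-\lambda_0 .
\]
Let $Y$ be the state process from $(t,x)$ when both feedbacks are used, and put
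\[
D_s=\exp\Big(-\int_t^s\lambda_0(r,Y_r)\ud r\Big),\qquad \cR F(t,x)=\E\int_t^TD_sF(s,Y_s)\ud s .
\]
Then $\cR1\le T$ and $\cR\lambda_0\le1$. For regular $\varphi$, It\^o's formula gives
\begin{equation}\label{eq:FK}
\varphi(t,x)+\cR(\cG\varphi)(t,x)=\E[D_T\,\varphi(T,Y_T)].
\end{equation}

Differentiating \eqref{eq:pen} in $x$ yields $\cG\nabla u=-\ell-\lambda_0\nabla g^\gamma$, where
\[
\ell_k=\partial_{x_k}h+\la\partial_{x_k}b,\nabla u\ra+\tfrac12\tr(\partial_{x_k}a\,\Gamma).
\]
Hence, for $F=F(t,p)$ of class $C^{1,2}$,
\begin{equation}\label{eq:chain}
\cG[F(t,\nabla u)]=\partial_tF-\la\nabla_pF,\ell\ra+\tfrac12\tr\big(a\,\Gamma\, D^2_pF\,\Gamma\big)+\lambda_0\big(\la\nabla_pF,\nabla u-\nabla g^\gamma\ra-F\big).
\end{equation}
The drift $\lambda_1n_1+\lambda_2n_2$ does not appear on the right. If $F$ is convex in $p$, the last bracket is at least $-F(t,\nabla g^\gamma)$.

\begin{lemma}\label{lem:basic}
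Problem \eqref{eq:pen} has a unique solution with the regularity above. It tends to zero as $|x|\to\infty$, uniformly in $(t,\eps,\gamma)$. There are constants $C$ and $L$, independent of $(\eps,\gamma)$, such that
\begin{equation}\label{eq:basic}
|u|\le C,\qquad g^\gamma-u\le C\eps^3,\qquad|\nabla u|\le L,\qquad\cR|\Gamma|^2\le C .
\end{equation}
\end{lemma}

\begin{proof}
First replace $\psi$ by a non-decreasing function that equals $\psi$ on $(-\infty,A]$, is smooth on $(0,\infty)$ and is eventually constant. The equation is then uniformly parabolic and semilinear, with a bounded Lipschitz nonlinearity. It has a unique regular solution and obeys the comparison principle (see \cite[Chs.\ IV--V]{LSU}). The nonlinearity is $C^{3,1}$, so Schauder estimates for difference quotients show that $\nabla u$ and $D^2u$ are regular. By the equation, so is $\partial_tu$. Identities \eqref{eq:FK} and \eqref{eq:chain} hold for the linearisation of this modified equation as well. We prove the estimates with constants independent of large $A$. Then \eqref{eq:basic} shows that the modification is inactive once $A$ is large enough.

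Given $\eta>0$, choose $r\ge1$ with $|g|+|h|\le\eta$ for $\la x\ra\ge r$, and set
\[
\varphi=\eta(1+T-t)+6(\|g\|+\|h\|)\,e^{T-t}e^{-\mu\la x\ra}.
\]
For sufficiently small $\mu\in(0,1/r]$ we have $|\nabla\varphi|\le c_0$ and $|\cL e^{-\mu\la x\ra}|\le\frac12e^{-\mu\la x\ra}$. Then $\varphi\ge|g|$ and $(\partial_t+\cL)\varphi\le-|h|$. So $\varphi$ is a supersolution, $-\varphi$ is a subsolution, and $|u|\le\varphi$. This gives the first bound and the decay. The second bound holds because $g^\gamma-C\eps^3$ is a subsolution when $C^4\ge\|\cH g^\gamma\|$ and $A\ge C$.

Taking $F=|p|^2$ in \eqref{eq:chain} gives
\[
\cG|\nabla u|^2\ge\tfrac\theta2|\Gamma|^2-C\big(1+|\nabla u|^2+\lambda_0\big).
\]
By \eqref{eq:FK},
\[
|\nabla u|^2+\tfrac\theta2\cR|\Gamma|^2\le C+C\int_t^T\|\nabla u(s,\cdot)\|^2\ud s ,
\]
and Gronwall's lemma gives the last two bounds.
\end{proof}

Far from the origin, neither player acts. The next lemma is proved in Appendix \ref{app:loc}.

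\begin{lemma}\label{lem:loc}
There is $R>0$, independent of $(\eps,\gamma)$, such that $|\nabla u|\le c_0$, and hence $\lambda_1=\lambda_2=0$, for $|x|\ge R$.
\end{lemma}

\subsection{A bound on the total effort}
For $\rho\ge0$, let $\Lambda_\rho$ be the compact set of triples $(t,p,n)\in[0,T]\times\overline B_L\times\R^d$ such that $N_j(p)\le f_j(t)+\rho$ for $j=1,2$ and, for some $i$,
\[
n\in U_i\qquad\text{and}\qquad(-1)^i\la p,n\ra\ge f_i(t)-\rho .
\]

\begin{lemma}\label{lem:Z}
There are $\rho\in(0,1]$ and $Z\in C_c^\infty(\R\times\R^d;\R^d)$ such that $\la Z(t,p),n\ra\ge1$ on $\Lambda_\rho$.
\end{lemma}

\begin{proof}
Fix $(t,p)$. If the section of $\Lambda_0$ at $(t,p)$ is not empty, it is the union of the compact convex sets
\[
U_i'=\{n\in U_i:(-1)^i\la p,n\ra=N_i(p)=f_i(t)\},\qquad i=1,2,
\]
neither of which contains $0$. Suppose that $cn+(1-c)n'=0$ with $n\in U_1'$, $n'\in U_2'$ and $c\in(0,1)$. Pairing with $p$ gives $cf_1(t)=(1-c)f_2(t)$. Thus $n/f_1(t)+n'/f_2(t)=0$, contrary to Assumption \ref{ass:ns}.

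So the convex hull of the section misses the origin, and some $z\in\R^d$ satisfies $\la z,n\ra>1$ on the section. For an empty section any $z$ will do. Since $\Lambda_0$ is compact, the same $z$ works for all nearby $(t,p)$. A finite partition of unity yields $Z$ with $\la Z(t,p),n\ra>1$ on $\Lambda_0$. The compact sets $\Lambda_\rho$ decrease to $\Lambda_0$, so the inequality persists for small $\rho$.
\end{proof}

From now on $|\gamma|\le\gamma_0\coloneqq\min(f_*,\rho)/2$, and $\eps$ is smaller than a constant that does not depend on $\gamma$. The next result is the central estimate.

\begin{proposition}\label{prop:effort}
We have $\cR(\lambda_1+\lambda_2)\le C$, and $\eps y_i\le1$ for $i=1,2$.
\end{proposition}

\begin{proof}
Let $\bar y(t)$ be the supremum of $\max(y_1,y_2)$ over $[t,T]\times\R^d$. This function is continuous and $\bar y(T)=0$. Suppose that $t_0\in[0,T]$ satisfies
\begin{equation}\label{eq:boot}
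\eps\,(\bar y(t_0)+1)\le\rho/2 ,
\end{equation}
and work on $[t_0,T]\times\R^d$. There $N_j(\nabla u)\le f_j^\gamma+\eps(y_j+1)\le f_j+\rho$ for $j=1,2$. By \eqref{eq:eff}, it follows that $(t,\nabla u,n_i)\in\Lambda_\rho$ wherever $\lambda_i>0$.

Choose $\zeta\in C_c^\infty(\R^d;\R^d)$ with $\zeta(x)=x$ on $B_{R+1}$, and set
\[
G(t,x)=\la\zeta(x),Z(t,\nabla u(t,x))\ra .
\]
Writing $Z_k$ for $Z_k(t,\nabla u)$, the product rule gives
\[
\cG G=\sum_{k=1}^d\Big(Z_k\,(\cG+\lambda_0)\zeta_k+\zeta_k\,\cG Z_k+\la a\nabla\zeta_k,\nabla Z_k\ra\Big).
\]
By Lemma \ref{lem:loc}, $(\cG+\lambda_0)\zeta=\cL\zeta+\lambda_1n_1+\lambda_2n_2$. By \eqref{eq:chain}, $|\cG Z_k|\le C(1+|\Gamma|^2+\lambda_0)$. Also $|\nabla Z_k|\le C|\Gamma|$. Lemma \ref{lem:Z} therefore gives
\[
\cG G\ge\lambda_1+\lambda_2-C\big(1+|\Gamma|^2+\lambda_0\big).
\]
As $|G|\le C$, we deduce from \eqref{eq:FK} and \eqref{eq:basic} that $\cR(\lambda_1+\lambda_2)\le C$ on $[t_0,T]\times\R^d$, with $C$ independent of $t_0$.

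It remains to verify \eqref{eq:boot} for $t_0=0$. Introduce the non-negative definite matrices
\[
Q_i=\Gamma\,D^2_p\Psi_i(t,\nabla u)\,\Gamma,\qquad i=1,2,
\]
and take $F=\Psi_i$ in \eqref{eq:chain}. We have $\partial_t\Psi_i=-\lambda_if_i'$ and $\Psi_i(t,\nabla g^\gamma)=0$. Hence
\begin{equation}\label{eq:psi}
\cG\psi_i\ge\tfrac\theta2\tr Q_i-C\lambda_i-\tfrac12\lambda_i\,|\tr(\partial_{n_i}a\,\Gamma)| .
\end{equation}
Since $\psi_i(T,\cdot)=0$, \eqref{eq:FK} and the Cauchy--Schwarz inequality give
\[
y_i^4\le C+C(\cR\lambda_i^2)^{1/2}(\cR|\Gamma|^2)^{1/2}\le C+C\big(\bar y(t_0)^3/\eps\big)^{1/2},
\]
where we used $\lambda_i^2\le4\bar y(t_0)^3\lambda_i/\eps$. Thus $\bar y(t_0)\le C\eps^{-1/5}$. For small $\eps$, this improves the right-hand side of \eqref{eq:boot} to $\rho/4$. By continuity of $\bar y$, \eqref{eq:boot} holds for every $t_0\in[0,T]$.
\end{proof}

\subsection{Second order and stability estimates}
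Let $w=g^\gamma-u$ and $Q_0=\beta''(w)\nabla w\nabla w^\top$. Like $Q_1$ and $Q_2$, this matrix is non-negative definite.

\begin{lemma}\label{lem:Q}
If Player $i$ is neutral, then $\psi_i+\cR\tr Q_i\le C$. If Player 2 is neutral, then also $\cR\tr Q_0\le C$.
\end{lemma}

\begin{proof}
In case (a) of Assumption \ref{ass:sde}(ii), the last term of \eqref{eq:psi} vanishes. In case (b), $|\tr(\partial_{n_i}a\,\Gamma)|\le C|\Pi\Gamma|$. The explicit form of $N_i^\eps$ gives, at $p=\nabla u$,
\[
\Pi=n_in_i^\top+(|\Pi p|^2+\eps^2)^{1/2}D^2N_i^\eps,\qquad
D_p^2\Psi_i=12\eps^{-2}y_i^2\,n_in_i^\top+\lambda_iD^2N_i^\eps .
\]
Since $\eps y_i\le1$, we have $\lambda_i\le12\eps^{-2}y_i^2$. Therefore $\lambda_i\Pi\le CD_p^2\Psi_i$, and so $\lambda_i|\Pi\Gamma|^2\le C\tr Q_i$. In both cases, Young's inequality turns \eqref{eq:psi} into
\[
\cG\psi_i\ge\tfrac\theta4\tr Q_i-C\lambda_i .
\]
The first claim follows from \eqref{eq:FK} and Proposition \ref{prop:effort}.

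For the second claim, set $E_j=\psi_j+\la\nabla_p\Psi_j(t,\nabla u),\nabla w\ra$. Equation \eqref{eq:pen} reads $(\cG+\lambda_0)w=\cH g^\gamma+\psi_0-E_1+E_2$. Hence
\[
\cG\psi_0=\tfrac12\tr(aQ_0)+\lambda_0\big(\cH g^\gamma-E_1+E_2\big).
\]
Recall that $\Psi_j(t,\nabla u+\nabla w)=0$. Convexity gives $E_1\le0$. On the segment from $\nabla u$ to $\nabla u+\nabla w$ we have $\Psi_2\le\psi_2\le C$, and thus $|D_p^2\Psi_2|\le C\eps^{-2}$. Taylor's formula then gives $E_2\ge-C\eps^{-2}|\nabla w|^2$. Finally, $\lambda_0=\frac13w\beta''(w)\le C\eps^3\beta''(w)$ by \eqref{eq:basic}. Together these yield
\[
\cG\psi_0\ge\big(\tfrac\theta2-C\eps\big)\tr Q_0-C\lambda_0 .
\]
We conclude by \eqref{eq:FK}, since $\psi_0\ge0$ and $\psi_0(T,\cdot)=0$.
\end{proof}

\begin{proposition}\label{prop:hess}
We have $|\partial_tu|+|D^2u|+\psi_0+\psi_1+\psi_2\le C$. In particular, there is $K\ge1$, independent of $(\eps,\gamma)$, such that
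\begin{equation}\label{eq:K}
N_i(\nabla u)\le f_i^\gamma+K\eps,\qquad\lambda_i\le K/\eps,\qquad\psi_i\le K\eps\lambda_i,\qquad i=1,2.
\end{equation}
\end{proposition}

\begin{proof}
The bound on $\psi_0$ is contained in \eqref{eq:basic}. Differentiating \eqref{eq:pen} in time gives
\[
|\cG\partial_tu|\le C(1+\lambda_0+\lambda_1+\lambda_2),
\]
and $\partial_tu=-\cL g^\gamma-h$ at time $T$. So $|\partial_tu|\le C$ by \eqref{eq:FK} and Proposition \ref{prop:effort}. Equation \eqref{eq:pen} now reads
\begin{equation}\label{eq:trace}
\tfrac12\tr(a\Gamma)=\psi_1-\psi_2+O(1).
\end{equation}

Differentiating \eqref{eq:pen} twice along a vector $e$ gives
\begin{equation}\label{eq:ric}
\la(\cG\Gamma)e,e\ra=-\tr(\partial_ea\,\partial_e\Gamma)+\la(Q_1-Q_2-Q_0)e,e\ra+O\big((1+|\Gamma|+\lambda_0)|e|^2\big).
\end{equation}
We remove the third derivatives by transporting $e$ with the derivative of the noise coefficient, as in \cite[Ch.\ 4]{Kr}. Let $|e|=1$ and let $V$ solve the linear equation
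\[
\ud V_s=(\partial_{V_s}\kappa)(Y_s)\,\ud W_s,\qquad V_t=e .
\]
Then $\E\sup_s|V_s|^4\le C$. If $F\ge0$ is bounded and $\|\cR F\|\le c$, the Markov property of $Y$ gives
\[
\E\Big[\Big(\int_t^TD_sF(s,Y_s)\ud s\Big)^2\Big]=2\,\E\int_t^TD_s^2\,(F\,\cR F)(s,Y_s)\ud s\le2c^2 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:weight}
\E\int_t^TD_s|V_s|^2F(s,Y_s)\ud s\le Cc .
\end{equation}

By It\^o's formula, the drift of $D_s\la\Gamma(s,Y_s)V_s,V_s\ra$ is $D_s$ times
\[
\la(\cG\Gamma)V,V\ra+\tr\big((\partial_V\kappa)^\top\Gamma\,\partial_V\kappa\big)+2\tr\big(\kappa(\partial_V\kappa)^\top\partial_V\Gamma\big).
\]
Here we used the symmetry of the third derivatives of $u$. The last term equals $\tr(\partial_Va\,\partial_V\Gamma)$ and cancels the first term on the right of \eqref{eq:ric}. The middle term is $O(|\Gamma||V|^2)$. Apply \eqref{eq:weight} with $F=1+|\Gamma|+\lambda_0$, and recall that $\Gamma=D^2g^\gamma$ at time $T$. We obtain
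\begin{equation}\label{eq:rep}
\la\Gamma(t,x)e,e\ra=\E\int_t^TD_s\,\la(Q_0+Q_2-Q_1)(s,Y_s)V_s,V_s\ra\,\ud s+O(1).
\end{equation}

Suppose that Player 1 is neutral. Lemma \ref{lem:Q}, \eqref{eq:weight} and \eqref{eq:rep} give $\Gamma\ge-CI$. As $\psi_1\le C$, \eqref{eq:trace} gives $\tr(a\Gamma)\le C$. Ellipticity then yields $|\Gamma|\le C$, and \eqref{eq:trace} yields $\psi_2\le C$.

If Player 2 is neutral, we obtain instead $\Gamma\le CI$ and $\tr(a\Gamma)\ge-C$. Again $|\Gamma|\le C$, and then $\psi_1\le C$. Finally, \eqref{eq:K} follows from $y_i\le C$.
\end{proof}

The effort bound also measures the sensitivity to prices.

\begin{lemma}\label{lem:stab}
We have $\|u^{\eps,\gamma}-u^{\eps,0}\|\le C|\gamma|$.
\end{lemma}

\begin{proof}
Fix $\eps$, let $\gamma,\gamma'\in[-\gamma_0,\gamma_0]$, and set $\delta=|\gamma'-\gamma|$ and $z=u^{\eps,\gamma'}-u^{\eps,\gamma}$. Below, $C_\eps$ denotes constants that may depend on $\eps$. Subtracting the two equations gives
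\[
|(\partial_t+\cL)z|\le C_\eps(\delta+|z|+|\nabla z|),
\]
and $z(T,\cdot)$ is $O(\delta)$ in $C^1$. Duhamel's formula and the gradient bound for the semigroup of $\cL$ yield $|z|+|\nabla z|\le C_\eps\delta$. Let $\cG$ be the linearisation at $u^{\eps,\gamma}$. A Taylor expansion of the penalties gives
\[
|\cG z|\le C\delta(\lambda_0+\lambda_1+\lambda_2)+C_\eps\delta^2 .
\]
By \eqref{eq:FK} and Proposition \ref{prop:effort}, $|z|\le C\delta+C_\eps\delta^2$. Sum this over a partition of the interval between $0$ and $\gamma$, and let the mesh tend to zero.
\end{proof}

\section{Convergence of the approximating problems}\label{sec:conv}

The \emph{occupation measure} of a play is given by $\mu(\varphi)=\E\int_t^\tau\varphi(s,X_s)\ud s$. Let $\chi_r$ be a standard even mollifier on $\R^d$ at scale $r$. We write $\mu_r$ for the measure with density $(s,z)\mapsto\E[\mathbf 1_{\{s<\tau\}}\chi_r(z-X_s)]$ on $[t,T]\times\R^d$. The next lemma is proved in Appendix \ref{app:occ}.

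\begin{lemma}\label{lem:occ}
For every play and every $r\in(0,1]$,
\[
\|\mu-\mu_r\|_{TV}\le C\big(1+\E[\nu^1_T+\nu^2_T]\big)\,r^{1/3}.
\]
In particular, $\mu$ is absolutely continuous.
\end{lemma}

It follows that, for every play and every $\varphi\in W^{1,2,\infty}(\RT)$,
\begin{equation}\label{eq:ito}
\begin{aligned}
\cJ_{t,x}-\varphi(t,x)=\E\Big[&(g-\varphi)(\tau,X_\tau)+\int_t^\tau\cH\varphi(s,X_s)\ud s+\sum_{t\le s\le\tau}\Delta^\varphi_s\\
&+\sum_{i=1}^2\int_t^\tau\big(\la\nabla\varphi(s,X_s),n^i_s\ra-(-1)^if_i(s)\big)\ud\nu^{i,c}_s\Big].
\end{aligned}
\end{equation}
For smooth $\varphi$ this is It\^o's formula. In general, extend $\varphi$ constantly in time outside $[0,T]$ and mollify it. The functions and their gradients converge uniformly. The terms $\cH\varphi$ converge boundedly and almost everywhere, hence $\mu$-almost everywhere.

\subsection{Limits as \texorpdfstring{$\eps\to0$}{epsilon tends to 0}}
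Write $u^\eps=u^{\eps,0}$. In this subsection let $\gamma=2K\eps$ and $u^\pm=u^{\eps,\pm\gamma}$. By \eqref{eq:K} and Lemma \ref{lem:stab},
\begin{equation}\label{eq:pm}
N_2(\nabla u^+)\le f_2-\gamma/2,\qquad N_1(\nabla u^-)\le f_1-\gamma/2,\qquad\|u^\pm-u^\eps\|\le C\eps .
\end{equation}

\begin{proposition}\label{prop:value}
The game has a value $v\in W^{1,2,\infty}(\RT)$, and
\[
\|u^\eps-v\|\le C\eps,\qquad\|\nabla u^\eps-\nabla v\|\le C\eps^{1/2}.
\]
Moreover, Theorem \ref{thm:reg}(iii) holds.
\end{proposition}

\begin{proof}
Let Player 1 use the feedback $(n_1,\lambda_1)$ associated with $u^+$. By \eqref{eq:pen} and \eqref{eq:eff},
\[
\cH u^++\lambda_1\big(\la\nabla u^+,n_1\ra+f_1\big)\le\psi_1-4\psi_1\le0 .
\]
Take $\varphi=u^+$ in \eqref{eq:ito}. Only Player 2 jumps, and all terms due to that player's control are non-positive by \eqref{eq:pm}. Also $g-u^+\le C\eps$. Thus $\cJ_{t,x}\le u^+(t,x)+C\eps$, whatever Player 2 does.

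Now let Player 2 use the feedback $(n_2,\lambda_2)$ associated with $u^-$, and the set $S=\{u^-\le g^{-\gamma}\}$. Outside $S$ we have $\psi_0=0$, so
\[
\cH u^-+\lambda_2\big(\la\nabla u^-,n_2\ra-f_2\big)\ge-\psi_2+4\psi_2\ge0 .
\]
By right-continuity, $(\tau,X_\tau)\in S$. Hence \eqref{eq:ito} and \eqref{eq:pm} give $\cJ_{t,x}\ge u^-(t,x)-C\eps$, whatever Player 1 does.

We have shown that $u^\eps-C\eps\le\underline v\le\overline v\le u^\eps+C\eps$. So the value exists, and both feedbacks are $C\eps$-optimal. Their speeds are bounded in \eqref{eq:K}. The bounds of Proposition \ref{prop:hess} pass to the limit. The estimate on gradients follows from the interpolation inequality $\|\nabla\varphi\|^2\le C\|\varphi\|\|D^2\varphi\|$.
\end{proof}

Let $\psi_k^\eps$, $k=0,1,2$, be the penalties associated with $u^\eps$. Fix a sequence $\eps\to0$ along which they converge weakly-$*$ in $L^\infty$ to functions $\bar\psi_k\ge0$. Then
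\begin{equation}\label{eq:bar}
\cH v=\bar\psi_1-\bar\psi_2-\bar\psi_0\qquad\text{a.e.}
\end{equation}
Since $u^\eps$ and $\nabla u^\eps$ converge uniformly, $\bar\psi_0=0$ a.e.\ on $\{v>g\}$, and $\bar\psi_i=0$ a.e.\ on $\{N_i(\nabla v)<f_i\}$ for $i=1,2$.

\begin{proposition}\label{prop:unique}
The value is the unique strong solution of \eqref{eq:VI}.
\end{proposition}

\begin{proof}
It is a solution by \eqref{eq:basic}, \eqref{eq:K} and \eqref{eq:bar}. For uniqueness we use the following consequence of the parabolic Aleksandrov maximum principle \cite{Tso}. If $z\in W^{1,2,q}_{\ell oc}$, $q>d+2$, and $(\partial_t+\cL)z\ge\eta>0$ a.e.\ near an interior point, then $z$ has no local maximum at that point.

Let $w$ be a strong solution. Set $\Theta=1/t+e^{c(T-t)}\la x\ra$, with $c$ so large that $(\partial_t+\cL)\Theta\le-1$. Note that $\nabla\Theta$ is bounded. Fix $\eps$, and let $\eta>0$ be small compared with $\gamma$.

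The function $z=w-u^+-\eta\Theta$ attains its maximum over $(0,T]\times\R^d$. Suppose that $w>g$ at a maximum point. This point is then interior, and $\nabla w=\nabla u^++\eta\nabla\Theta$ there. By \eqref{eq:VI} and \eqref{eq:pm}, in a neighbourhood of it we have
\[
N_1(\nabla u^+)<f_1+\gamma,\qquad N_2(\nabla w)<f_2,\qquad w>g .
\]
Hence $\cH u^+\le0\le\cH w$ and $(\partial_t+\cL)z\ge\eta$ a.e.\ in that neighbourhood, a contradiction. So $w=g$ at the maximum point, and $z\le\sup(g-u^+)\le C\eps$.

Similarly, suppose that $u^->g^{-\gamma}$ at a maximum point of $u^--w-\eta\Theta$. Near that point, $N_2(\nabla u^-)<f_2+\gamma$ and $N_1(\nabla w)<f_1$. Thus $\cH w\le0\le\cH u^-$, which is again impossible. Hence $u^--w-\eta\Theta\le\|g^{-\gamma}-g\|\le C\eps$. Letting $\eta\to0$ and then $\eps\to0$ gives $w=v$.
\end{proof}

\subsection{Construction of the saddle point}
From now on $\gamma=0$, and $\eps$ runs through the sequence fixed before \eqref{eq:bar}. Fix $(t,x)$ and a non-empty set $I\subseteq\{1,2\}$ of players who are to reflect. We define approximating plays, with state $X^\eps$, controls $(n^{i,\eps},\nu^{i,\eps})$ and stopping time $\tau^\eps$.
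\begin{itemize}
\item If $I=\{i\}$, Player $i$ uses the feedback $(n_i,\lambda_i)$ associated with $u^\eps$. The opponent uses a given control, and $\tau^\eps=T$.
\item If $I=\{1,2\}$, both players use their feedbacks until $\tau^\eps=\inf\{s\ge t:(u^\eps-g)(s,X^\eps_s)\le0\}$, and they exert no control afterwards.
\end{itemize}
Introduce the processes
\begin{align*}
M^\eps_s&=\int_t^sb(X^\eps_r)\ud r+\int_t^s\kappa(X^\eps_r)\ud W_r,\\
A^\eps_s&=\int_t^s(\partial_t+\cL)u^\eps(r,X^\eps_r)\ud r+\int_t^s\la\nabla u^\eps(r,X^\eps_r),\kappa(X^\eps_r)\ud W_r\ra,\\
\Sigma^\eps_s&=u^\eps(s,X^\eps_s)-A^\eps_s+\int_{[t,s]}f_1\,\ud\nu^{1,\eps}-\int_{[t,s]}f_2\,\ud\nu^{2,\eps},\qquad\Sigma^\eps_{t-}=u^\eps(t,x).
\end{align*}
By Proposition \ref{prop:hess}, the integrands in $M^\eps$ and $A^\eps$ are bounded uniformly in $\eps$. For $i\in I$ and $j=3-i$, It\^o's formula, \eqref{eq:eff} and \eqref{eq:K} show that
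\begin{equation}\label{eq:mono}
(-1)^i\,\Sigma^\eps+K\eps\,\nu^{j,\eps}\quad\text{is non-decreasing, including at the initial jump.}
\end{equation}

\begin{lemma}\label{lem:tight}
We have $\sup_\eps\E[\nu^{1,\eps}_T+\nu^{2,\eps}_T]<\infty$. For $I=\{1,2\}$ the bound does not depend on $(t,x)$.
\end{lemma}

\begin{proof}
If $I=\{i\}$, then \eqref{eq:mono} gives $f_*\nu^{i,\eps}_T\le2\|u^\eps\|+|A^\eps_T|+C\nu^j_T$. If $I=\{1,2\}$, then $X^\eps=Y$ and $D=1$ up to $\tau^\eps$. So the expected effort is at most $\cR(\lambda_1+\lambda_2)(t,x)$, and Proposition \ref{prop:effort} applies.
\end{proof}

Encode the controls by the finite measures $m^{i,\eps}(\ud s,\ud n)=\delta_{n^{i,\eps}_s}(\ud n)\,\ud\nu^{i,\eps}_s$ on $[t,T]\times U_i$, and set
\[
\Xi^\eps=\big(M^\eps,\ A^\eps,\ \cdot\wedge\tau^\eps,\ m^{1,\eps},\ m^{2,\eps}\big).
\]
Give the three continuous paths the uniform topology and the two measures the weak topology. Then $(\Xi^\eps)$ is a tight sequence in a Polish space $\cX$. A tight sequence has a stably convergent subsequence \cite{JM}. That is, there is a probability $\overline\P$ on $\Omega\times\cX$ such that, along the subsequence,
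\begin{equation}\label{eq:stable}
\E[F\,\Phi(\Xi^\eps)]\to\overline\E[F\,\Phi(\Xi)]
\end{equation}
for all bounded $\cF$-measurable $F$ and bounded continuous $\Phi$. Here $\Xi=(M,A,\cdot\wedge\bar\tau,m^1,m^2)$ is the coordinate on $\cX$. Define
\[
\nu^i_s=m^i([t,s]\times U_i),\qquad\xi^i_s=\int_{[t,s]\times U_i}n\,\ud m^i,\qquad X_s=x+M_s+\xi^1_s+\xi^2_s .
\]
The same formulas recover $X^\eps$ from $\Xi^\eps$. Weak convergence of measures gives the following deterministic fact. If $\Xi^\eps\to\Xi$ in $\cX$, then $X^\eps_T\to X_T$ and
\begin{equation}\label{eq:path}
X^\eps_{s_\eps}\to X_s\quad\text{whenever $s_\eps\to s$ and $\Delta\nu^1_s=\Delta\nu^2_s=0$.}
\end{equation}

Let $\cX_s$ be the $\sigma$-field generated by the three paths up to time $s$, and by the integrals against $m^1,m^2$ of continuous functions that vanish at times greater than $s$. Let $\overline{\mathbb F}$ be the usual augmentation of $(\cF_s\otimes\cX_s)$.

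\begin{lemma}\label{lem:ext}
The space $(\Omega\times\cX,\overline{\mathbb F},\overline\P)$ is an extension of the basis. It carries a play with state $X$, efforts $\nu^1,\nu^2$ and stopping time $\bar\tau$. A player outside $I$ uses the given control.
\end{lemma}

\begin{proof}
If $\Phi$ is bounded, continuous and $\cX_s$-measurable, then $\Phi(\Xi^\eps)$ is $\cF_s$-measurable. So $F$ may be replaced by $\E[F|\cF_s]$ on both sides of \eqref{eq:stable}. By a monotone class argument and right-continuity, $\overline\E[F|\overline\cF_s]=\E[F|\cF_s]$. Thus martingales are preserved, and $W$ is still a Brownian motion.

By construction, $\nu^i$, $\xi^i$ and $X$ are adapted and $\bar\tau$ is a stopping time. Fatou's lemma transfers the bound of Lemma \ref{lem:tight} to $\nu^1_T+\nu^2_T$. There is an optional density $n^i=\ud\xi^i/\ud\nu^i$ \cite[Prop.\ I.3.13]{JS}, and it may be taken in $U_i$ by convexity. For $j\notin I$ the measure $m^{j,\eps}$ does not depend on $\eps$, so $m^j$ coincides with it.

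It remains to verify \eqref{eq:X}. Set $\widehat M=M-\int_t^\cdot b(X_r)\ud r$ and consider
\[
\widehat M,\qquad\widehat M\widehat M^\top-\int_t^\cdot a(X_r)\ud r,\qquad\widehat M(W-W_t)^\top-\int_t^\cdot\kappa(X_r)\ud r .
\]
By \eqref{eq:path}, these are continuous functions of $(\Xi,W)$. Evaluated at $(\Xi^\eps,W)$, they are martingales with uniformly bounded second moments. By stable convergence they are $\overline{\mathbb F}$-martingales. Hence $\widehat M-\int_t^\cdot\kappa(X_r)\ud W_r$ has zero quadratic variation and vanishes.
\end{proof}

\begin{lemma}\label{lem:refl}
Let $i\in I$. Almost surely, (R1) and (R3) hold on $[t,T]$, and $\bar\psi_i(s,X_s)=0$ for a.e.\ $s\in[t,\bar\tau]$. Moreover, $\tau_*\le\bar\tau$.
\end{lemma}

\begin{proof}
These are statements about the law of $\Xi$. By Skorokhod's representation theorem we may assume that $\Xi^\eps\to\Xi$ almost surely.

\emph{Condition (R1).} Let $(s,n)$ belong to the support of $m^i$, with $\Delta\nu^1_s=\Delta\nu^2_s=0$. By \eqref{eq:eff} and weak convergence, there are $(s_\eps,n_\eps)\to(s,n)$ with
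\[
(-1)^i\la\nabla u^\eps(s_\eps,X^\eps_{s_\eps}),n_\eps\ra\ge f_i(s_\eps).
\]
By \eqref{eq:path} and the uniform convergence of gradients, $(-1)^i\la\nabla v(s,X_s),n\ra\ge f_i(s)$. Equality holds because $N_i(\nabla v)\le f_i$. The excluded times are countable, so averaging over $n$ gives (R1).

\emph{Condition (R3).} Define $\Sigma$ like $\Sigma^\eps$, using $v$ and $\Xi$. Then $\Sigma^\eps_s\to\Sigma_s$ at $t-$, at $T$, and at every time when neither $\nu^1$ nor $\nu^2$ jumps. By \eqref{eq:mono} and right-continuity, $(-1)^i\Sigma$ is non-decreasing. Its jumps are $(-1)^i\Delta^v_s$, which proves (R3).

\emph{The penalty.} Let $\mu^\eps$ and $\mu$ be the occupation measures up to $\tau^\eps$ and $\bar\tau$. For fixed $r$, the densities of $\mu^\eps_r$ converge a.e.\ to that of $\mu_r$ by \eqref{eq:path}, and the total masses converge. By Scheff\'e's lemma, $\mu^\eps_r\to\mu_r$ in total variation. Lemmas \ref{lem:occ}, \ref{lem:tight} and \ref{lem:ext} then give $\mu^\eps\to\mu$ in total variation. The functions $\psi_i^\eps$ are uniformly bounded and $\mu$ has a density. Therefore, by \eqref{eq:K},
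\[
\mu(\bar\psi_i)=\lim_{\eps\to0}\mu(\psi_i^\eps)=\lim_{\eps\to0}\mu^\eps(\psi_i^\eps)\le\lim_{\eps\to0}K\eps\,\E[\nu^{i,\eps}_T]=0 .
\]

\emph{The stopping time.} If $I$ is a singleton, then $\bar\tau=T\ge\tau_*$. Otherwise, both measures $m^{k,\eps}$ are carried by times in $[t,\tau^\eps]$, and so both $m^k$ are carried by $[t,\bar\tau]$. Hence
\[
X^\eps_{\tau^\eps}=x+M^\eps_{\tau^\eps}+\sum_{k=1}^2\int n\,\ud m^{k,\eps}\ \longrightarrow\ X_{\bar\tau}.
\]
Since $u^\eps\le g$ at $(\tau^\eps,X^\eps_{\tau^\eps})$, we get $v=g$ at $(\bar\tau,X_{\bar\tau})$.
\end{proof}

We can now collect the results.

\begin{proof}[Proof of Theorems \ref{thm:reg} and \ref{thm:saddle}]
Theorem \ref{thm:reg} follows from Propositions \ref{prop:value} and \ref{prop:unique}. The value does not depend on the basis because $u^\eps$ does not.

For Theorem \ref{thm:saddle}(i), take $\varphi=v$ in \eqref{eq:ito}. Suppose that Player 1 reflects. The integral against $\nu^{1,c}$ vanishes by (R1). The other four terms are non-positive, by $v\ge g$, (R2), (R3) and $N_2(\nabla v)\le f_2$. Suppose instead that Player 2 reflects. Then $v=g$ at $(\tau_*,X_{\tau_*})$ by right-continuity, and the integral against $\nu^{2,c}$ vanishes. The remaining terms are non-negative, by (R2), (R3) and $N_1(\nabla v)\le f_1$.

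For (ii) and (iii), take the play of Lemma \ref{lem:ext} with $I=\{i\}$ and $I=\{1,2\}$, respectively. Replace its stopping time by $\tau_*$ if $2\in I$, and by the given stopping time otherwise. In both cases the new stopping time is at most $\bar\tau$. Lemma \ref{lem:refl} gives (R1) and (R3). By \eqref{eq:bar}, we have $\cH v\le\bar\psi_1$ a.e., and $\cH v\ge-\bar\psi_2$ a.e.\ on $\{v>g\}$. So Lemmas \ref{lem:occ} and \ref{lem:refl} give (R2). In (iii), the effort bound comes from Lemma \ref{lem:tight} and Fatou's lemma, and $\cJ_{t,x}=v(t,x)$ follows from (i).
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:loc}}\label{app:loc}

We use the two-point method of Ishii and Lions \cite{IL}, with a test function so flat that the gradient penalties vanish at the contact points.

Fix $x_0$ and let $\eta>0$ be an upper bound for $|u|+|h|+|\nabla g|$ on $[0,T]\times(x_0+B_1)$. Since $g$ vanishes at infinity and $D^2g$ is bounded, $\nabla g$ vanishes at infinity too. By Lemma \ref{lem:basic}, $\eta$ can be taken arbitrarily small when $|x_0|$ is large, uniformly in $(\eps,\gamma)$.

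Let $\omega(r)=r-r^2$. With constants $r_0\in(0,\frac18]$ and $A\ge2$ to be chosen, consider
\[
\Phi(t,x,y)=u(t,x)-u(t,y)-A\eta\,\omega(|x-y|)-2\eta r_0^{-2}\big(|x-x_0|^2+|y-x_0|^2\big)
\]
for $t\in[0,T]$ and $x,y\in x_0+\overline B_{r_0}$. Suppose that $\Phi$ has a positive maximum at $(t,x,y)$. Then $x\ne y$ and both points are interior. Moreover,
\[
u(t,x)-u(t,y)>\eta|x-y|\ge g^\gamma(t,x)-g^\gamma(t,y).
\]
Hence $t<T$ and $\psi_0(t,x)\le\psi_0(t,y)$. At both points $|\nabla u|\le\eta(A+4/r_0)$. If this is at most $c_0$, then $\psi_1$ and $\psi_2$ vanish there. Since $\partial_t\Phi\le0$, equation \eqref{eq:pen} gives
\begin{equation}\label{eq:IL}
\cL u(t,x)-\cL u(t,y)\ge-2\eta .
\end{equation}

Let $r=|x-y|$, $e=(x-y)/r$ and $H=-2ee^\top+r^{-1}\omega'(r)(I-ee^\top)$. The second order condition at the maximum says that, for all $z,z'\in\R^d$,
\[
\la\Gamma(t,x)z,z\ra-\la\Gamma(t,y)z',z'\ra\le A\eta\la H(z-z'),z-z'\ra+4\eta r_0^{-2}(|z|^2+|z'|^2).
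\]
The matrix $\sigma=(a-\frac\theta2I)^{1/2}$ is bounded and Lipschitz. Sum the inequality over corresponding columns of the two pairs of matrices
\[
\big(\sigma(x),\sigma(y)\big)\qquad\text{and}\qquad\sqrt{\theta/2}\,\big(I,\ I-2ee^\top\big).
\]
The quadratic forms in $H$ add up to at most $Cr_0$ for the first pair, and to $-4\theta$ for the second. The first order terms of $\cL$ contribute at most $CA\eta r_0+C\eta/r_0$. Therefore
\[
\cL u(t,x)-\cL u(t,y)\le\eta\big(A(Cr_0-2\theta)+Cr_0^{-2}\big).
\]
Choose $r_0$ with $Cr_0\le\theta$, and then $A$ so large that this contradicts \eqref{eq:IL}. Finally, choose $R$ so that we may take $\eta(A+4/r_0)\le c_0$ whenever $|x_0|\ge R$. For such $x_0$ we have $\Phi\le0$. Setting $y=x_0$ and letting $x\to x_0$ gives $|\nabla u(t,x_0)|\le A\eta\le c_0$. \qed

\section{Proof of Lemma \ref{lem:occ}}\label{app:occ}

We freeze the coefficients over a short time, following Fournier and Printems \cite{FP} and Debussche and Romito \cite{DR}. Let $\nu=\nu^1+\nu^2$ and $\delta=r^{4/3}$. For $s\in J\coloneqq[t+\delta,T]$, an interval that may be empty, set
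\[
\widetilde X_s=X_{s-\delta}+\kappa(X_{s-\delta})(W_s-W_{s-\delta}),\qquad
\widetilde\mu(\varphi)=\E\int_J\mathbf 1_{\{s-\delta<\tau\}}\varphi(s,\widetilde X_s)\ud s .
\]
Since the coefficients are bounded,
\[
\E\sup_{s-\delta\le s'\le s}|X_{s'}-X_{s-\delta}|\le C\big(\delta^{1/2}+\E[\nu_s-\nu_{s-\delta}]\big).
\]
The Burkholder--Davis--Gundy inequality and the Lipschitz continuity of $\kappa$ then give
\[
\E|X_s-\widetilde X_s|\le C\big(\delta+\E[\nu_s-\nu_{s-\delta}]\big).
\]
As $\int_J(\nu_s-\nu_{s-\delta})\ud s\le\delta\nu_T$, we obtain $\E\int_J|X_s-\widetilde X_s|\ud s\le C(1+\E[\nu_T])\delta$.

Let $\varphi$ be Borel with $|\varphi|\le1$, and put $\phi=\varphi*(\chi_r-\chi_{r/2})$, with convolution in space. Then $|\phi|\le2$ and $|\nabla\phi|\le C/r$. The time intervals in $\mu$ and $\widetilde\mu$ differ by a set of length at most $2\delta$. Therefore
\[
|\mu(\phi)-\widetilde\mu(\phi)|\le C(1+\E[\nu_T])\,\delta/r .
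\]
Given $\cF_{s-\delta}$, the variable $\widetilde X_s$ has a Gaussian density whose gradient has $L^1$-norm at most $C\delta^{-1/2}$. Hence $|\widetilde\mu(\phi)|\le Cr\delta^{-1/2}$. Since $\mu(\phi)=\mu_r(\varphi)-\mu_{r/2}(\varphi)$, we conclude that
\[
\|\mu_r-\mu_{r/2}\|_{TV}\le C(1+\E[\nu_T])\,r^{1/3}.
\]
Thus $(\mu_{2^{-k}r})_{k\ge0}$ converges in total variation, and the limit is its weak limit $\mu$. Summing the geometric series completes the proof. \qed

\end{document}
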